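# The Exact Power of Strategic A/B Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic A/B testing uses a bandit to raise the probability of detecting a minor treatment effect. We determine how much power any such strategy can achieve. A bandit that only re-signs or reorders a Gaussian sample cannot beat the $z$-test, so we let it choose which of $K$ user segments to sample, and we test whether any segment benefits. For every family of possible responsive sets, every effect size and every level, we find the maximin power over all adaptive designs and tests. It depends on the family only through its fractional covering number, and it is an explicit functional of an Azéma–Yor martingale. The upper bound holds at every sample size and follows from a sharp convex-order inequality for adaptively sampled likelihood ratios. A weighted follow-the-leader rule attains the bound in the minor-effect limit, under a third-moment condition on the outcomes. With two segments, this rule is the sign policy of the two-armed bandit test. The theorem also gives the exact minimax risk of signal detection under adaptive sensing, for arbitrary classes of supports.

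## 1 Introduction

**Background and Motivation.** Online platforms need to detect effects that are small relative to the noise. Zhang, Zhao, Wan, Wang and Yan [1], building on [2, 3], treat this as a control problem. A two-armed bandit (TAB) builds the test statistic, and its policy is chosen to maximize the probability of rejection. Their optimality result compares sign policies for a given statistic and rejection region. It leaves open the question behind the program: *what is the largest power that any strategy can achieve, and which strategy achieves it?*

**Goal.** The population consists of $K$ segments, such as cities, with standardized treatment effects $h_k/\sqrt n$. Each of $n$ subjects is recruited from a segment chosen in light of the earlier data. Let $\mathcal C$ be any nonempty family of nonempty subsets of $\{1,\dots,K\}$, listing the sets of segments that might respond. For a target effect $\delta>0$, we test

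$$
\mathcal H_0:\ \max_k h_k\le0\qquad\text{against}\qquad \mathcal H_1:\ h\in\Theta(\mathcal C,\delta). \tag{1}
$$

Here $\Theta(\mathcal C,\delta)$ consists of the vectors $h\in(\{0\}\cup[\delta,\infty))^K$ whose support contains a member of $\mathcal C$. We seek the design and the level-$\alpha$ test with the largest worst-case power.

**Challenge.**

- **Minor effects.** The responsive segments cannot be identified consistently at this scale. Learning takes a positive share of the budget, so regret bounds and large-sample growth rates do not determine the power.
- **Arbitrary structure.** The natural state variable is a posterior distribution on $\mathcal C$. It may have exponential dimension and no symmetry, and sampling one segment gives information about the others.

**Contributions.**

- **Methodologically**, we give a deterministic sampling rule and a test based on the endpoint and the minimum of one random walk.
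- **Theoretically**, we prove that one martingale dominates, in convex order, the likelihood ratio of every adaptive design under every prior with bounded nonnegative effects and a given bound on their means (Theorem 4.1). Our test attains the resulting bound (Theorem 4.2), which solves (1) exactly (Theorem 4.3).

## 2 Preliminaries and Related Work

### 2.1 A/B testing with adaptive sampling

In the **Gaussian experiment**, a design chooses a segment, or arm, $\vartheta_i$ from the past data and a random seed. It then observes

$$
Z_i=h_{\vartheta_i}/\sqrt n+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,1),\qquad i=1,\dots,n. \tag{2}
$$

Our upper bound also covers the **continuous experiment**, in which one observes on $[0,1]$ a Brownian motion with drift $h_{\vartheta_t}$, for a predictable $\vartheta_t$. Holding the arm fixed on successive intervals recovers (2). It also recovers adaptive sensing [7], where the precision of each observation is chosen adaptively within a fixed total budget.

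Earlier work falls into three groups.

1. **Bandit tests of a global null.** Imbens et al. [5] study the null in (1). They show that a pooled standardized sum gives a valid test under adaptive sampling, and they prove regret bounds for an allocation rule. Sandoval et al. [6] obtain optimal asymptotic growth rates of evidence.

2. **Adaptive sensing.** Castro [7] considers families of $s$-sets that cover every coordinate equally often. With $\rho=s/K$, he proves that the two error probabilities sum to at least $\frac12e^{-\rho\delta^2/2}$. Using distilled sensing [8], he obtains consistent tests in a sparse regime when $\rho\delta^2>32\log\log\log K$. He concludes that structure helps little. See [9] for further procedures and for moving signals. These results concern the required order of signal strength.

3. **Scanning.** Follow-the-leader sampling was proposed for locating the single drifting channel [10, 11], and it is not always optimal [12]. Doerks, Ekström and Tolonen-Weckström [13] prove its optimality at a fixed horizon, using a reflected-process representation. Simchi, Kochman and Sabag [14] prove its optimality at fixed confidence under a uniform prior. Their converse tracks the geometric mean of the posterior, and ours uses a related coordinate. CUSUM rules are optimal in a related search problem [15].

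**Note.** The scanning theorems locate one signal that is known to be present. Problem (1) asks whether a signal is present at all, and allows overlapping supports of different sizes. To our knowledge, its exact value was unknown even for the family of all $s$-sets.

### 2.2 Two-armed bandit framework

The TAB statistic of [1] has the form

$$
T_i=T_{i-1}+\operatorname{sgn}(T_{i-1})\,\xi_i, \tag{3}
$$

where $\xi_i$ is a scaled effect estimate plus a mean term. The following standard fact shows where a gain in power has to come from. See [4] for general efficiency bounds of this kind.

**Lemma 2.1.** *Let $\bar h$ be a fixed weighted average of the $h_k$. Under any design in (2), a level-$\alpha$ test of $\bar h\le0$ has power at most $\Phi(\bar h-z_{1-\alpha})$ at every $h$ with $\bar h>0$.*

*Proof.* The vector $h-\bar h\mathbf 1$ belongs to the null. Under it, the log likelihood ratio of $h$ is $\bar h\,n^{-1/2}\sum_i\varepsilon_i-\bar h^2/2$, whatever the design. Apply the Neyman–Pearson lemma. ∎

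Thus weighting, re-signing or permuting a sample cannot improve on the one-sided $z$-test at equal size. Adaptive recruitment cannot do so either, as long as the null concerns only the population average. For the null in (1), the gain can be large, and the policy (3) turns out to be optimal when it controls recruitment.

## 3 Method

### 3.1 Weighted leader process

**Weights.** Define

$$
\rho=\max_q\min_{S\in\mathcal C}q(S)=\min_w\max_k\,w\{S:k\in S\}, \tag{4}
$$

where $q$ and $w$ range over distributions on the arms and on $\mathcal C$. The equality is the minimax theorem, and the game is of the type introduced by Chernoff [16]. The number $1/\rho$ is the fractional covering (transversal) number of $\mathcal C$.

Fix a maximizing $q$. We assume $\rho<1$, since $\rho=1$ means that a responsive segment is known in advance. Write $\bar\rho=1-\rho$.

**Policy.** Put

$$
\xi_i=\frac{\delta Z_i}{\sqrt n}-\frac{\delta^2}{2n},\qquad D_k(i)=\sum_{j\le i:\ \vartheta_j=k}\xi_j,\qquad \vartheta_{i+1}\in\arg\max_{k:\ q_k>0}\frac{D_k(i)}{q_k}. \tag{5}
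$$

**Statistic.** Let $\widehat W_i=\sum_{j\le i}\xi_j$, $\widehat\ell_i=-\min_{0\le j\le i}\widehat W_j$ and $\widehat R_i=\widehat W_i+\widehat\ell_i$. Define

$$
\widehat M_i=e^{-\rho\widehat\ell_i}\big(\bar\rho+\rho e^{\widehat R_i}\big). \tag{6}
$$

For $\mathcal C=\{\{1\},\{2\}\}$, the difference $T=D_1-D_2$ follows (3), and $\widehat R_n=|T_n|+O(\max_i|\xi_i|)$. In this case

$$
\log\widehat M_n=\widehat W_n/2+\log\cosh(\widehat R_n/2),
$$

so the test combines the pooled $z$-statistic with the TAB statistic.

**Calibration.** For a standard Brownian motion $B$, let $W_t=B_t-t/2$, $\ell_t=-\min_{s\le t}W_s$ and $R_t=W_t+\ell_t$. The process

$$
M_t=e^{-\rho\ell_t}\big(\bar\rho+\rho e^{R_t}\big)
$$

is a mean-one martingale of Azéma–Yor type [17]. By the reflection principle and Girsanov's theorem, $(\ell_t,R_t)$ has density

$$
f_t(l,v)=\frac{2(l+v)}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(l+v)^2}{2t}-\frac{v-l}2-\frac t8\Big),\qquad l,v>0. \tag{7}
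$$

Write $M=M_{\delta^2}$. For $\alpha\in(0,1)$, define $c$ and $\beta^*$ by

$$
\mathbb P(M>c)=\alpha,\qquad \beta^*(\alpha,\rho,\delta)=\mathbb E[M;\,M>c]. \tag{8}
$$

> **Algorithm 1 (weighted leader test).**
> **Input:** $\mathcal C,\delta,\alpha,n$.
> 1. Solve (4) for $\rho$ and $q$, and (8) for $c$.
> 2. Recruit $n$ subjects according to (5).
> 3. Reject $\mathcal H_0$ if $\widehat M_n>c$.

### 3.2 Rewards from randomized outcomes

Assign the treatment $A$ by a fair coin. For a subject in segment $k$ with covariates $X$ and outcome $Y$, use

$$
Z=2(2A-1)\big(Y-\widehat g_k(X)\big)/\widehat\sigma_k .
$$

The regression $\widehat g_k$, and the estimate $\widehat\sigma_k$ of the numerator's standard deviation, come from independent pilot data. This is the doubly robust score of [1] with propensity $1/2$, after standardization. Given the pilot, its mean is the segment's treatment effect divided by $\widehat\sigma_k$, whatever $\widehat g_k$ is.

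In the Gaussian model $Y=g_k(X)+(A-\frac12)\sigma_kh_k/\sqrt n+\sigma_k\varepsilon/2$, the score with the true $g_k$ and $\sigma_k$ has law (2) for either value of $A$. Our upper bound therefore also covers designs that know these quantities and assign treatment adaptively.

## 4 Theoretical Properties

The first result limits every strategy. All proofs are in the appendix.

**Theorem 4.1 (Extremal inequality).** *Let $\rho\in(0,1)$, and let $\Pi$ be any prior on $[0,\delta]^K$ with $\int h_k\,d\Pi\le\rho\delta$ for all $k$. Under any design in the continuous experiment, the likelihood ratio $\mathcal L$ of $\int\mathbb P_h\,d\Pi$ to $\mathbb P_0$ satisfies*

$$
\mathbb E_0(\mathcal L-a)^+\le\mathbb E(M-a)^+\qquad\text{for all }a>0 .
$$

*Consequently, every test $\psi$ with $\mathbb E_0\psi\le\alpha$ satisfies $\int\mathbb E_h\psi\,d\Pi\le\beta^*(\alpha,\rho,\delta)$.*

The prior may have any dependence between arms. Attaining the bound does not require Gaussian rewards.

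**Assumption 1.** $K$ is fixed. For each $n$, the rewards of arm $k$ are i.i.d. copies of a variable $Z_k^{(n)}$, independent across arms. Their variances tend to one, their third absolute central moments are bounded, and $\sqrt n\,\mathbb EZ_k^{(n)}\to h_k\in[-\infty,\infty]$.

**Theorem 4.2.** *Under Assumption 1 and policy (5), the following hold for any sequence $c_n\to c$.*

(i) **(Type I error control)** *If $\max_kh_k\le0$, then $\limsup_n\mathbb P(\widehat M_n>c_n)\le\alpha$.*

(ii) **(Optimal power)** *If $h\in\Theta(\mathcal C,\delta)$, with the value $+\infty$ allowed, then $\liminf_n\mathbb P(\widehat M_n>c_n)\ge\beta^*(\alpha,\rho,\delta)$.*

(iii) **(Arbitrary effects elsewhere)** *If $h\in\mathbb R^K$ and $h_k\ge\delta$ for all $k$ in some $S\in\mathcal C$, then $\liminf_n\mathbb P(\widehat M_n>c_n)\ge1-c$.*

Together these give the main result.

**Theorem 4.3 (Exact maximin power).** *Let $\beta_n$ be the supremum of $\inf_{h\in\Theta(\mathcal C,\delta)}\mathbb E_h\psi$ over all designs in (2) and all level-$\alpha$ tests $\psi$ of $\mathcal H_0$. With $\rho$ given by (4),*

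$$
\beta_n\le\beta^*(\alpha,\rho,\delta)\ \text{ for every }n,\qquad \lim_{n\to\infty}\beta_n=\beta^*(\alpha,\rho,\delta).
$$

*In the continuous and adaptive sensing experiments, the maximin power equals $\beta^*(\alpha,\rho,\delta)$, and the minimax sum of the two error probabilities equals $\mathbb E\min(M,1)$.*

**Corollary 4.4.**

(i) *For all $\alpha,\rho\in(0,1)$ and $\delta>0$, we have $\beta^*>\Phi(\rho\delta-z_{1-\alpha})$. The right side is the worst-case power of the pooled $z$-test with allocation $q$.*

(ii) *If $\rho\to0$ and $\rho\delta^2\to\kappa\in(0,\infty)$, then $c\to e^{-\kappa/2}$ and $\beta^*\to1-(1-\alpha)e^{-\kappa/2}$.*

(iii) *For fixed $\rho$, as $\delta\to\infty$,*

$$
-\delta^{-2}\log\mathbb E\min(M,1)\to\frac{\rho}{2(1+\rho)^2}.
$$

**Remark 4.5.** The upper bound in Theorem 4.3 uses only $h=0$ and $h=\delta\mathbf 1_S$ for $S\in\mathcal C$. Hence the minimax risk in [7, eq. (3.2)], with amplitude $\mu$ and budget $m$, is exactly $\mathbb E\min(M_{m\mu^2},1)$. Families with the same fractional covering number have identical optimal error curves. No other feature of their structure affects the answer.

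**Remark 4.6.** Exact optimality is claimed over $\Theta(\mathcal C,\delta)$, which excludes negative effects and effects in $(0,\delta)$. Theorem 4.2(iii) allows both outside the responsive set. In the limit of Corollary 4.4(ii), its Type II error bound is within a factor $1/(1-\alpha)$ of the optimum.

## 5 Examples

The numbers below are evaluations of formulas. We report no simulations.

**Families.** All $s$-sets give $\rho=s/K$, as does any family of $s$-sets covering each arm equally often. Blocks of $s$ consecutive arms on a line give $\rho=1/\lfloor K/s\rfloor$. The edges of a graph give the reciprocal of its fractional matching number.

**Two segments, one responsive.** Take $\delta=4$ and $\alpha=0.05$.

| Procedure | Power |
|---|---|
| Equal split, pooled $z$-test | 0.64 |
| Equal split, larger of the two $z$-statistics | 0.81 |
| Algorithm 1, by numerical integration of (7) | about 0.93 |
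| Oracle that knows the responsive segment | 0.99 |

**Experimental cost.** Suppose a fraction $\rho$ of the segments has a small standardized effect $d$, so that $\delta^2=nd^2$. For power $0.8$ at level $0.05$, the pooled $z$-test needs $n\approx6.18/(\rho d)^2$. As $\rho\to0$, the optimal design needs $n\approx3.12/(\rho d^2)$, which is smaller by a factor of about $2/\rho$.

## 6 Conclusion and Future Works

We have determined the largest worst-case power that a bandit strategy can achieve in problem (1). The TAB sign policy is optimal once it controls which data are collected, and its weighted extension is optimal for every family of responsive sets. The procedure requires a target effect $\delta$ and a fixed budget. Adaptation to an unknown $\delta$, early stopping, and the exact maximin power under mixed-sign effects are left for future work.

## Appendix A. Value Function and Proofs

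### A.1 The value function

Fix a smooth convex $\varphi$ that vanishes near $0$ and whose second derivative is a probability density with compact support in $(0,\infty)$. Thus $0\le\varphi'\le1$. Define the following functions of $(b,x)$:

$$
p=\rho e^{b+x},\qquad L=p+\bar\rho e^b,\qquad H=p-\rho L=\rho\bar\rho e^b(e^x-1).
$$

For $x\ge0$, consider the reflected Markov process

$$
b_t=b-\rho(\ell_t-x)^+,\qquad x_t=x+W_t+(\ell_t-x)^+ .
$$

Let $\tau$ be the first zero of $x_t$, and let $p_t,L_t,H_t$ be the values of $p,L,H$ at $(b_t,x_t)$. Since $p=\rho L$ at $x=0$, the reflection terms in Itô's formula cancel and $dL_t=p_t\,dB_t$. Started from $(0,0)$, we have $L_t=M_t$.

Set $V(t,b,x)=\mathbb E\varphi(L_t)$, which is continuous for $t,x\ge0$. By (7), for $t>0$,

$$
V=\int_0^x\!\!\int_0^\infty\varphi\big(L(b,x-l+v)\big)f_t(l,v)\,dv\,dl+\int_x^\infty\!\!\int_0^\infty\varphi\big(L(b-\rho(l-x),v)\big)f_t(l,v)\,dv\,dl .
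$$

The expression for $f_t$ is smooth with Gaussian decay. This formula therefore extends $V$ to a smooth function on $(0,\infty)\times\mathbb R^2$. Below, subscripts on $V,U,G,u$ and $\Psi$ denote partial derivatives.

**Lemma A.1.** *For $t>0$ and $x\ge0$, put $J=\mathbb E[L_t^2\varphi''(L_t)]$ and $N=\mathbb E[p_t^2\varphi''(L_t)]$.*

1. *$2V_t=V_{xx}-V_x=N$, $\ V_{bb}-V_b=J$, and $\rho^2J\le N\le J$.*
2. *$V_b=\mathbb E[L_t\varphi'(L_t)]$ and $V_x-\rho V_b=\mathbb E[H_t\varphi'(L_t);\tau>t]$. In particular, $V_x=\rho V_b$ at $x=0$.*
3. *For $x>0$, the function $G=(V_x-\rho V_b)/H$ satisfies $0\le G_x\le G_b$ and $HG_x\le\bar\rho N$.*

*Proof.* Itô's formula gives $2V_t=N$. Before $\tau$, $b_t$ is constant and $x_t$ is a Brownian motion with drift $-1/2$. The Markov property therefore gives $2V_t=V_{xx}-V_x$ for $x>0$, and continuity extends this to $x=0$.

Pathwise, $\partial_bL_t=L_t$. Also, $\partial_xL_t$ equals $p_t$ on $\{\tau>t\}$ and $\rho L_t$ on $\{\tau<t\}$, almost surely. Differentiating under the expectation, and using $\rho L_t\le p_t\le L_t$, proves the rest of parts 1 and 2.

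For part 3, change measure by the nonnegative martingale $H_{t\wedge\tau}/H$. Under the new measure the second coordinate, denoted $\tilde x$, never reaches zero and solves

$$
d\tilde x_t=d\tilde B_t+\tfrac12\coth(\tilde x_t/2)\,dt .
$$

By part 2, $G=\mathbb E\varphi'(L(b,\tilde x_t))$. The drift is locally Lipschitz and decreasing. Hence two solutions driven by the same Brownian motion remain ordered, and their distance does not increase. Since $\varphi'(L(b,\cdot))$ is nondecreasing, difference quotients give

$$
0\le G_x\le\mathbb E\big[(p\,\varphi''(L))(b,\tilde x_t)\big]\le\mathbb E\big[(L\,\varphi''(L))(b,\tilde x_t)\big]=G_b .
$$

Undoing the change of measure and using $H_t\le\bar\rho p_t$ yields

$$
HG_x\le\mathbb E[H_tp_t\varphi''(L_t);\tau>t]\le\bar\rho N.\qquad∎
$$

### A.2 The upper bound

Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws, and put $y=b+\rho x$. Then

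$$
\log L-y=\log(\bar\rho+\rho e^x)-\rho x=\mathrm{kl}(\rho\,\|\,p/L). \tag{9}
$$

For $x>0$ this quantity has positive derivative and increases from $0$ to $\infty$. So $(b,x)\mapsto(L,y)$ is a diffeomorphism from $\{x>0\}$ onto $\{\log L>y\}$. Write $U(t,L,y)=V(t,b,x)$.

**Lemma A.2.** *Let $t,x>0$, $0\le r\le\rho$ and $|r+\bar\rho\theta|\le1$. With $\sigma=rL+\theta H$,*

$$
F(r,\theta):=\sigma^2U_{LL}+2\sigma rU_{Ly}+r^2U_{yy}-rU_y\le2U_t .
$$

*Proof.* We have $\partial_b=L\partial_L+\partial_y$ and $\partial_x=p\partial_L+\rho\partial_y$. Hence $\partial_x-\rho\partial_b=H\partial_L$ and $G=U_L$. Put $P=HG_b$ and $Q=HG_x$. The chain rule gives

$$
J=L^2U_{LL}+2LU_{Ly}+U_{yy}-U_y,\qquad P=H(LU_{LL}+U_{Ly}),\qquad Q-\rho P=H^2U_{LL}.
$$

Therefore

$$
F(r,\theta)=r^2J-r(1-r)U_y+(2r\theta-\rho\theta^2)P+\theta^2Q .
$$

At $(r,\theta)=(\rho,1)$ we have $\sigma=p$, so $F(\rho,1)=V_{xx}-V_x=N$. That is,

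$$
N=\rho^2J-\rho\bar\rho U_y+\rho P+Q .
$$

Eliminating $U_y$ gives the following identity, which can be checked by comparing the coefficients of $J,N,P,Q$:

$$
\begin{aligned}
N-F(r,\theta)={}&\frac{r(\rho-r)}{\bar\rho}(J-N)+\Big[\frac{(\rho\theta-r)^2}{\rho}+\frac{r(\rho-r)}{\rho\bar\rho}\Big](P-Q)\\
&+\frac{(1-r)(\rho-r)}{\rho}\Big(N-\frac Q{\bar\rho}\Big)+\big[1-(r+\bar\rho\theta)^2\big]\frac Q{\bar\rho}.
\end{aligned}
$$

All four terms are nonnegative by Lemma A.1, and $N=2U_t$. ∎

The next lemma derives the constraint on $\theta$ from an entropy bound.

**Lemma A.3.** *Let $0\le r\le\rho<\pi^*<1$ and $\pi\in[0,1]$, and suppose $\mathrm{kl}(r\|\pi)\le\mathrm{kl}(\rho\|\pi^*)$. Then $\theta=(\pi-r)/(\pi^*-\rho)$ satisfies $|r+\bar\rho\theta|\le1$.*

*Proof.* Suppose a binary channel maps $\mathrm{Bern}(r)$ to $\mathrm{Bern}(\rho)$ and $\mathrm{Bern}(\pi)$ to $\mathrm{Bern}(\pi')$. Data processing gives $\mathrm{kl}(\rho\|\pi')\le\mathrm{kl}(\rho\|\pi^*)$, so $\pi'\le\pi^*$.

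*Case $\theta\ge0$.* Use the channel that always keeps $1$, and keeps $0$ with probability $\bar\rho/(1-r)$. It has $\pi'-\rho=\bar\rho(\pi-r)/(1-r)$. Hence $\bar\rho\theta\le1-r$.

*Case $\theta<0$ and $r\ge\bar\rho$.* Use the channel that always sends $0$ to $1$, and sends $1$ to $0$ with probability $\bar\rho/r$. It has $\pi'-\rho=\bar\rho(r-\pi)/r$. Hence $\bar\rho|\theta|\le r$.

*Case $\theta<0$ and $r<\bar\rho$.* Here $r<1/2$. With $d=r-\pi$,

$$
\mathrm{kl}(r\|r+d)=\int_0^d\frac{s\,ds}{(r+s)(1-r-s)}\le\int_0^d\frac{s\,ds}{(r-s)(1-r+s)}=\mathrm{kl}(r\|\pi).
$$

The first case, applied to $r+d$, gives $\bar\rho|\theta|\le1-r$. ∎

**Proof of Theorem 4.1.** Rescale time by $\delta^2$ and space by $\delta$. The observation $B$ is then a Brownian motion on $[0,\delta^2]$ under $\mathbb P_0$. Under $\mathbb P_h$ it has drift $m_t(h)=h_{\vartheta_t}/\delta\in[0,1]$. Define

$$
\Lambda_t(h)=\exp\Big(\int_0^tm_s\,dB_s-\frac12\int_0^tm_s^2\,ds\Big),\qquad \mathcal L_t=\int\Lambda_t\,d\Pi,\qquad d\Pi_t=\frac{\Lambda_t}{\mathcal L_t}\,d\Pi .
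$$

Let $r_t=\int m_t\,d\Pi\le\rho$ and $\pi_t=\int m_t\,d\Pi_t$. Then $d\mathcal L_t=\pi_t\mathcal L_t\,dB_t$. For $\eta>0$, put

$$
y_t=-\eta+\int_0^tr_s\,dB_s-\frac12\int_0^tr_s\,ds .
$$

Since $m_s^2\le m_s$, we have $\int\log\Lambda_t\,d\Pi\ge y_t+\eta$. Data processing through the channel $h\mapsto\mathrm{Bern}(m_t(h))$ now gives

$$
0\le\mathrm{kl}(r_t\|\pi_t)\le\mathrm{KL}(\Pi\|\Pi_t)=\log\mathcal L_t-\int\log\Lambda_t\,d\Pi\le\log\mathcal L_t-y_t-\eta. \tag{10}
$$

In particular, $(\mathcal L_t,y_t)$ stays in the open set where $U$ is smooth.

Evaluate $p$ and $H$ at this point, and set $\pi^*=p/\mathcal L_t$. By (9), (10) and Lemma A.3, we have $\pi_t\mathcal L_t=r_t\mathcal L_t+\theta H$ for some $\theta$ with $|r_t+\bar\rho\theta|\le1$. The Itô drift of $U(\delta^2-t,\mathcal L_t,y_t)$ is $\frac12F(r_t,\theta)-U_t$, which is nonpositive by Lemma A.2. This process is therefore a nonnegative local supermartingale on $[0,\delta^2)$. Fatou's lemma and the continuity of $V$ yield

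$$
\mathbb E_0\varphi(\mathcal L)\le U(\delta^2,1,-\eta)\ \xrightarrow[\eta\downarrow0]{}\ V(\delta^2,0,0)=\mathbb E\varphi(M).
$$

Each function $(\cdot-a)^+$ is a uniform limit of admissible $\varphi$, which proves the first claim. For the second,

$$
\int\mathbb E_h\psi\,d\Pi=\mathbb E_0[\psi\mathcal L]\le c\alpha+\mathbb E_0(\mathcal L-c)^+\le c\alpha+\mathbb E(M-c)^+=\beta^*.\qquad∎
$$

### A.3 Attaining the bound

Discard the arms with $q_k=0$, which are never sampled. Define

$$
\lambda_i=\max_{0\le j\le i}\Big(-\max_k\frac{D_k(j)}{q_k}\Big),\qquad e_k(i)=D_k(i)+q_k\lambda_i .
$$

**Lemma A.4.** *Suppose $|\xi_j|\le\epsilon$ for all $j$. Under policy (5):*

1. *$e_{\vartheta_{i+1}}(i)\ge0$, and $-\epsilon\le e_k(i)\le0$ for $k\ne\vartheta_{i+1}$.*
2. *If $\lambda_i>\lambda_{i-1}$, then $\max_ke_k(i)=0$.*
3. *$\lambda_i\le\widehat\ell_i\le\lambda_i+K\epsilon$ and $|\widehat R_i-e_{\vartheta_{i+1}}(i)|\le K\epsilon$.*

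*Proof.* The leader maximizes $e_k/q_k$. By the definition of $\lambda$, this maximum is nonnegative, and it is zero whenever $\lambda$ increases. This gives part 2.

When $\lambda$ does not increase, only the sampled coordinate changes. By induction, at most one $e_k$ is positive. A coordinate decreases only when it is sampled, and it then starts from a nonnegative value. This proves part 1.

Finally, $\widehat W_j=\sum_ke_k(j)-\lambda_j\ge-K\epsilon-\lambda_i$ for $j\le i$. At the last time $j\le i$ at which $\lambda$ increased, or at $j=0$ if there is none, we have $\widehat W_j\le-\lambda_i$. This bounds $\widehat\ell_i$. The bound on $\widehat R_i=\sum_ke_k(i)+\widehat\ell_i-\lambda_i$ follows. ∎

**Proof of Theorem 4.2(i).** The quantity $-\widehat\ell_n$ is a minimum of partial sums, and $\widehat R_n$ is a maximum of tail sums. So $\widehat M_n$ is nondecreasing in each $\xi_i$.

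Under the null, $\xi_i$ is at most its conditionally centered version plus the constant $-\delta^2/(2n)+o(1/n)$. By the martingale functional central limit theorem, the walk with these larger increments converges to $(W_{\delta^2s})_{s\le1}$. The functional (6) is continuous and $M$ has no atoms, so the claim follows. ∎

**Proof of Theorem 4.2(ii).** We use a Lindeberg telescoping argument, as in [1, 2]. Let $S=\{k:h_k\ge\delta\}$, so that $q(S)\ge\rho$. In Steps 1–4, $h$ is finite.

*Step 1: truncation.* Replace each reward $Z$ by $Z\,\mathbb 1\{|Z|\le n^{2/5}\}$. This changes the experiment with probability $O(n^{-1/5})$ and changes the means by $O(n^{-4/5})$. Now $|\xi_i|\le\epsilon=O(n^{-1/10})$. Put $\Delta=\delta^2/n$. Given the past and $\vartheta_i=k$,

$$
\mathbb E\xi_i=\big(h_k/\delta-\tfrac12\big)\Delta+o(1/n),\qquad \mathbb E\xi_i^2=\Delta+o(1/n),\qquad \mathbb E|\xi_i|^3=o(1/n). \tag{11}
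$$

The martingale part of $\widehat W$ converges to a Brownian motion, and the drift per step is $O(1/n)$. Hence the walks $\widehat W$ are tight, with continuous limit points.

*Step 2: two auxiliary functions.* Define

$$
u^1=\frac{V_x}{p},\qquad u^0=\frac{V_b-V_x}{\bar\rho e^b}.
$$

For $x\ge0$, these are weighted averages of $\varphi'(L_t)$. Indeed, the weights $\partial_xL_t$ and $L_t-\partial_xL_t$ lie in $[0,L_t]$, and they have means $p$ and $\bar\rho e^b$ because $\mathbb EL_t=L$. So both functions take values in $[0,1]$. Since $\varphi'$ is Lipschitz, both converge to $\varphi'(L)$ locally uniformly as $t\downarrow0$.

Lemma A.1 gives, for $x\ge0$,

$$
2u^1_t=u^1_{xx}+u^1_x,\qquad 2u^0_t=u^0_{xx}-u^0_x,\qquad u^1_x=N/p\ge0. \tag{12}
$$

At $x=0$, both functions equal $u(t,b):=e^{-b}V_b(t,b,0)$. Using $V_{bx}=\rho V_{bb}$ there, we find

$$
e^bu_b=J,\qquad e^bu^1_x=N/\rho,\qquad e^bu^0_x=(\rho J-N)/\bar\rho .
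$$

Therefore, at $x=0$,

$$
q(S)u^1_x+(1-q(S))u^0_x-\rho u_b=e^{-b}\,\frac{(q(S)-\rho)(N-\rho^2J)}{\rho\bar\rho}\ge0. \tag{13}
$$

*Step 3: an approximate submartingale.* Let $u^{[k]}=u^1$ for $k\in S$, and $u^{[k]}=u^0$ otherwise. With $b=-\rho\lambda$, set

$$
\Psi(t,\lambda,D)=u(t,b)+\sum_k\big[u^{[k]}(t,b,D_k+q_k\lambda)-u(t,b)\big].
$$

Write $\Psi^{(i)}=\Psi(\delta^2-i\Delta,\lambda_i,D(i))$.

Fix $C>0$ and $\eta\in(0,\delta^2)$. Let $i_0$ be the last index with $\delta^2-i_0\Delta\ge\eta$, and let $\iota=i_0\wedge\min\{i:|\widehat W_i|>C\}$. By Lemma A.4, up to time $\iota$ all arguments stay in a fixed compact set on which the functions are smooth. The term in $\Psi$ belonging to a non-leader is $O(\epsilon)$, and so is its time derivative.

Split each step into two updates. First update the time and the score of the sampled arm $k$, holding $\lambda$ fixed. By Taylor's formula, (11) and (12), the conditional mean change of $\Psi$ is

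$$
\Delta\Big[-u^{[k]}_t+\big(h_k/\delta-\tfrac12\big)u^{[k]}_x+\tfrac12u^{[k]}_{xx}\Big]+o(1/n)=\Delta\,\mathbb 1\{k\in S\}\big(h_k/\delta-1\big)u^1_x+o(1/n).
$$

The main term is nonnegative, and the error is uniform.

Next raise $\lambda$ continuously to its new value. During this update all $e_k$ lie in $[-\epsilon,0]$. So $\Psi_\lambda$ equals the left side of (13) up to $O(\epsilon)$. The total increase of $\lambda$ up to time $\iota$ is at most $C+\epsilon$, so these updates lower $\Psi$ by at most $O(\epsilon)$ in total.

Summing over the steps gives

$$
\mathbb E\Psi^{(\iota)}\ge u(\delta^2,0)-o(1)=\mathbb E[M\varphi'(M)]-o(1).
$$

*Step 4: passage to the limit.* We always have $\Psi^{(\iota)}\le1+O(\epsilon)$. On the event $\{\max_i|\widehat W_i|\le C\}$, Step 2 and Lemma A.4(3) give

$$
|\Psi^{(\iota)}-\varphi'(\widehat M_{i_0})|\le\omega_C(\eta)+O(\epsilon),
$$

where $\omega_C(\eta)\to0$ as $\eta\downarrow0$. Let $n\to\infty$, then $\eta\downarrow0$, then $C\to\infty$. By the tightness in Step 1,

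$$
\liminf_n\mathbb E\varphi'(\widehat M_n)\ge\mathbb E[M\varphi'(M)].
$$

Choose $\varphi''$ supported in $[c+\gamma,c+2\gamma]$ with $\gamma>0$. For large $n$ we have $\varphi'\le\mathbb 1_{(c_n,\infty)}$. Letting $\gamma\downarrow0$ proves the claim for finite $h$.

*Step 5: infinite effects.* Suppose $h_k=\infty$. Let $\Sigma_k(j)$ be the score of arm $k$ after its own first $j$ rewards. By Donsker's theorem and the divergence of the drift, $\min_{0\le j\le n}\Sigma_k(j)\to0$ in probability.

For an arm $k'$ with finite effect and any $\eta>0$, the minimum $\min_{j\le\eta n}\Sigma_{k'}(j)$ converges in law to a strictly negative variable. So, with probability tending to one, the weighted score of $k'$ falls permanently below that of $k$ before $k'$ can receive more than $\eta n$ subjects.

Thus all but $o_{\mathbb P}(n)$ subjects go to arms with infinite effect. The drift of $\widehat W_n$ diverges while its martingale part remains tight. By convexity of the exponential, $\widehat M_n\ge e^{\rho\widehat W_n}\to\infty$ in probability. ∎

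**Proof of Theorem 4.2(iii).** Truncate as in Step 1. By (11), the conditional mean of $e^{-\xi_i}$ is at most $1+o(1/n)$ when $\vartheta_i\in S$. So $\exp(-\sum_{k\in S}D_k(i))$ is a supermartingale up to a deterministic factor $1+o(1)$. By Lemma A.4(2), its maximum is at least $e^{\rho\lambda_n}$. Ville's inequality gives

$$
\mathbb P(e^{-\rho\lambda_n}\le a)\le(1+o(1))\,a\qquad\text{for all }a>0 .
$$

Since $\widehat M_n\ge e^{-\rho\widehat\ell_n}\ge e^{-\rho\lambda_n-K\epsilon}$, the claim follows. ∎

### A.4 The exact value and its limits

**Proof of Theorem 4.3.** Draw $S$ from a minimizing $w$ in (4), and set $h=\delta\mathbf 1_S$. This prior satisfies the hypothesis of Theorem 4.1. Worst-case power is at most average power, so the upper bound holds in all three experiments.

For the lower bound, use policy (5). Let $c_n$ be the $(1-\alpha)$-quantile of (6) for i.i.d. $N(-\Delta/2,\Delta)$ increments. The monotonicity in the proof of Theorem 4.2(i) shows that this test has level $\alpha$ for every $n$. Donsker's theorem gives $c_n\to c$.

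Every sequence in $\Theta(\mathcal C,\delta)$ has a subsequence converging in $(\{0\}\cup[\delta,\infty])^K$, and the support of the limit contains a member of $\mathcal C$. Applying Theorem 4.2(ii) along such subsequences gives $\liminf_n\beta_n\ge\beta^*$. These designs are also available in the continuous and adaptive sensing experiments.

Finally, $\alpha+1-\beta^*=\mathbb P(M>c)+\mathbb E[M;M\le c]$. This is smallest at $c=1$, where it equals $\mathbb E\min(M,1)$. ∎

**Proof of Corollary 4.4.** (i) Under the measure with density $M$, the process $B$ has drift $p_t/M_t\ge\rho$. So the level-$\alpha$ test $\{B_{\delta^2}>\delta z_{1-\alpha}\}$ has power at least $\Phi(\rho\delta-z_{1-\alpha})$. By (7), it differs from $\{M>c\}$ on a set of positive probability. Uniqueness in the Neyman–Pearson lemma gives the strict inequality.

(ii) We have $\rho\ell_{\delta^2}\to\kappa/2$ in probability, and $R_{\delta^2}$ is stochastically dominated by a unit exponential variable. Hence $M\to e^{-\kappa/2}$ in probability, and $c\to e^{-\kappa/2}$. Bounded convergence gives

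$$
1-\beta^*=\mathbb E[M;M\le c]\to(1-\alpha)e^{-\kappa/2}.
$$

(iii) At $(\ell_{\delta^2},R_{\delta^2})=(l,v)$, the value of $\min(M,1)$ lies between $\rho e^{-(\rho l-v)^+}$ and $e^{-(\rho l-v)^+}$. Rescale $(l,v)$ by $\delta^2$ in (7). By Laplace's method, the required limit is

$$
\min_{l,v\ge0}\Big\{\frac{(l+v)^2}2+\frac{v-l}2+\frac18+(\rho l-v)^+\Big\}.
$$

Now $(\rho l-v)^+\ge(\rho l-v)/(1+\rho)$, with equality on the ray $v=\rho l$. Writing $s=l+v$, the minimum therefore equals

$$
\min_{s\ge0}\Big\{\frac{s^2}2-\frac{1-\rho}{2(1+\rho)}\,s+\frac18\Big\}=\frac{\rho}{2(1+\rho)^2}.\qquad∎
$$
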